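\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\numberwithin{equation}{section}

\title{\textbf{The Exact Price of Depth for Structured Pruning\\ of Wide Multilayer Perceptrons}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
El Cheairi, Gamarnik and Mazumder prune wide multilayer perceptrons with gates: some neurons are deleted and the others are rescaled. We determine the best error that any gates can guarantee. Suppose that the layers are contractions of squared Frobenius norm at most $d$, and that $k_\ell$ of the $n_\ell$ neurons of hidden layer $\ell$ may be kept. When the widths grow in proportion to $d$, the minimax mean squared error is
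\[
1-\prod_\ell\Big(1+\frac d{k_\ell}-\frac d{n_\ell}\Big)^{-1}+o(1).
\]
A data-free variant of dropout attains this value. Arbitrary real gates, optimized jointly with knowledge of the data, do no better. Neither does any repair of the pruned network that is described by $o(d^2)$ bits, whatever it computes. This covers bias correction, recalibrated normalization and low-rank adapters. At a fixed pruning rate, the width ratio must therefore grow linearly with depth. In contrast, unstructured pruning and quantization of wide layers are possible at a ratio independent of depth.
\end{abstract}

\tableofcontents

\section{Introduction}

A trained network is most easily made cheaper by deleting whole neurons, since what remains is again a dense network. Each pruned layer passes a perturbed signal to the next one, so the method is useful in a deep network only if these perturbations can be controlled. Post-training methods differ in how much of the surviving network they change.
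\begin{enumerate}
\item \textit{Gating}. Each surviving neuron is multiplied by a scalar \cite{EGM,Liebenwein,Ye}.
\item \textit{Light repair}. A few more parameters are fitted, such as normalization statistics \cite{Collapse} or low-rank adapters \cite{Ma}.
\item \textit{Refitting}. All outgoing weights of the survivors are recomputed \cite{Mariet,Halabi,Shamir}.
\end{enumerate}

El Cheairi, Gamarnik and Mazumder \cite{EGM} prove that gating succeeds at any fixed rate, on any data, in layers that are much wider than the next layer. Their gates are Bernoulli variables, inserted in a greedy order and followed by projections. The width ratio they require grows with depth, and it has essentially the same form for structured and unstructured pruning. This suggests a question about their gate matrices. \emph{What is the smallest error that gates can guarantee in a deep network, and does it help to choose them cleverly or to repair the network afterwards?}

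We answer it with a formula. Take $b$ blocks, each of which expands the dimension from $d$ to $rd$ and contracts it back, and keep a fraction $p$ of the inner neurons of each block. As $d\to\infty$, the minimax error tends to
\begin{equation}\label{eq:stack}
1-\Big(1+\frac{1-p}{pr}\Big)^{-b}.
\end{equation}
The zero network has error at most $1$ on this scale. For $r=4$, $p=1/2$ and $b=12$, the value of \eqref{eq:stack} is about $0.93$. Independent random gates attain \eqref{eq:stack}, and in the worst case neither optimization of the gates nor light repair improves on it.

The upper bound is a short variance computation. The contribution is the lower bound, which has to exclude every way in which later layers could cancel the errors of earlier ones. We view a pruned and repaired network as an algorithm that multiplies each trained matrix by one sparse vector. For random partial isometries, each such product shrinks the squared cosine with the true signal by a fixed factor. Running the algorithm on order $d$ inputs reduces the failure probability to $e^{-\Omega(d^2)}$, which pays for all choices of repair. Real gates have no finite description and can be arbitrarily ill-conditioned, so they need a second argument. We prove a singular value estimate, uniform over all gates, which confines the ill-conditioning to a part of rank $O(d^{2/3})$.

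We now compare with earlier work. For contractive layers, the error bound of \cite{EGM} at depth $m$ is $(1+\xi)^m\xi$, and its proof uses a width ratio of order at least $\xi^{-2}$. The ratio thus grows almost quadratically with depth, or faster, and no lower bound is given. The sampling and greedy methods of \cite{Liebenwein,Ye} also come with upper bounds. Formula \eqref{eq:stack} identifies both the correct order, which is linear, and the constant.

The closest recent result is due to Shamir \cite{Shamir}. He observes that noise of a fixed variance in each layer costs a factor $m$. He avoids this cost by a least squares refit whose variance is charged to the norm lost in the layer. In our notation, $O(d\log(md)+d/\xi)$ neurons per layer then give squared error $\xi$. Wang, Wang and Ziyin \cite{Wang} also refit, for analytic activations and a fixed input dimension. Our result shows that the factor $m$ cannot be avoided without a repair of $\Omega(d^2)$ bits. We borrow Shamir's accounting for the complementary result on unstructured compression.

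The growth of error with depth has been computed for particular procedures. Koyuncu \cite{Koyuncu} treats magnitude pruning of random networks. Guo \cite{Guo} obtains a product formula for dithered rounding of random linear networks and compares it with a compensated scheme. These results do not bound the best possible procedure. Ferr\'e et al.\ \cite{Ferre} separate structured from unstructured pruning in the strong lottery ticket setting, where a random network is pruned to imitate a different target. We know of no earlier matching lower bound in depth for post-training pruning by gates.

Section \ref{sec:notation} fixes notation. Sections \ref{sec:gates}, \ref{sec:repair} and \ref{sec:unstructured} state the results on gates, repair and unstructured compression. Section \ref{sec:prelim} contains auxiliary lemmas, and Sections \ref{sec:proofrepair}--\ref{sec:proofunstructured} contain the proofs. Both lower bounds are proved first for one layer and then for the whole network.

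\section{Notation}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\odot$ for the entrywise product. The singular values of $A$ are $s_1(A)\ge s_2(A)\ge\cdots$. The orthogonal projection onto a subspace $E$ is $P_E$, and $\sigma$ is the uniform probability measure on the unit sphere of $\R^d$.

An \emph{isometry} is a linear map $U$ with $U^\top U=I$. A random isometry is \emph{Haar} if its law is invariant under orthogonal maps of the target space. A \emph{Haar corner of order $n$} is a fixed submatrix of a Haar orthogonal $n\times n$ matrix.

\section{Structured Pruning by Gates}\label{sec:gates}

\subsection{Problem Formulation}

Let $m\ge2$ and consider
\[
\Phi(x)=\varphi_m\big(W_m\varphi_{m-1}(\cdots\varphi_1(W_1x))\big),\qquad W_\ell\in\R^{n_{\ell+1}\times n_\ell}.
\]
\begin{assumption}\label{as}
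For each $\ell\in[m]$, the map $\varphi_\ell$ is $1$-Lipschitz with $\varphi_\ell(0)=0$, and
\[
\|W_\ell\|\le1,\qquad \|W_\ell\|_F^2\le d.
\]
\end{assumption}
A general bound $c_1$ on the operator norms reduces to this case by rescaling the weights and activations, and multiplies squared errors by $c_1^{2m}$. The Frobenius bound is automatic in a \emph{bottleneck stack}, whose widths are $d,rd,d,\dots,rd,d$.

Fix budgets $1\le k_\ell\le n_\ell$ for $2\le\ell\le m$. A \emph{gating} $D$ is a sequence of real diagonal matrices $D_\ell\in\R^{n_\ell\times n_\ell}$, $2\le\ell\le m$, where $D_\ell$ has at most $k_\ell$ nonzero entries. The network $\Phi_D$ is obtained by replacing $W_\ell$ with $W_\ell D_\ell$.

\begin{problem}\label{pb:1}
Determine
\[
\mathcal E=\sup_{\Phi,\mathcal R}\ \inf_D\ \E_{x\sim\mathcal R}\|\Phi_D(x)-\Phi(x)\|^2,
\]
where $\Phi$ has the given widths and satisfies Assumption \ref{as}, and $\mathcal R$ is a distribution on the unit ball.
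\end{problem}
The gating may depend on both $\Phi$ and $\mathcal R$. The answer involves
\begin{equation}\label{eq:Lambda}
\delta_\ell=\frac d{k_\ell}-\frac d{n_\ell},\qquad \Lambda=\prod_{\ell=2}^m(1+\delta_\ell).
\end{equation}

\subsection{Algorithm Description}\label{sec:alg}

The algorithm is dropout \cite{Dropout} with unequal probabilities and one shrinkage step.
\begin{enumerate}
\item For $2\le\ell\le m$, let $a_{\ell j}$ be the squared norm of column $j$ of $W_\ell$, and put $\pi_{\ell j}=a_{\ell j}/(a_{\ell j}+\delta_\ell)$.
\item Independently, let gate $j$ of $D_\ell$ be $1/\pi_{\ell j}$ with probability $\pi_{\ell j}$ and zero otherwise. A zero column receives a zero gate.
\item Divide $D_2$ by $\Lambda$.
\end{enumerate}
It uses no data and no projections.

\subsection{Main Results}

\begin{proposition}\label{prop:upper}
Under Assumption \ref{as}, the expected number of nonzero gates in $D_\ell$ is at most $k_\ell$, and for every $x$,
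\[
\E_D\|\Phi_D(x)-\Phi(x)\|^2\le(1-\Lambda^{-1})\|x\|^2.
\]
\end{proposition}

The lower bounds use the following network.

\begin{definition}[Haar network]\label{def:haar}
Let $n_1=n_{m+1}=d$ and $d\le n_\ell\le rd$ for all $\ell$. Put $U_1=I_d$, and let $U_\ell\in\R^{n_\ell\times d}$, $2\le\ell\le m+1$, be independent Haar isometries. The Haar network has weights $W_\ell=U_{\ell+1}U_\ell^\top$ and identity activations.
\end{definition}
It satisfies Assumption \ref{as} and computes the orthogonal map $\Phi(x)=U_{m+1}x$.

\begin{proposition}\label{prop:real}
Fix $m$, $r$ and $\varepsilon\in(0,1)$. With probability tending to one as $d\to\infty$, every gating $D$ of the Haar network satisfies
\[
\E_{x\sim\sigma}\min_{t\in\R}\|t\,\Phi_D(x)-\Phi(x)\|^2\ge1-\Lambda^{-1}-\varepsilon.
\]
\end{proposition}

The gates may have any sign, size and precision. In a linear network, gates placed before the activation can be merged with those placed after it, and projections onto balls only change $t$. The proposition therefore covers both kinds of structured pruning in \cite{EGM}. Together, the two propositions solve Problem \ref{pb:1}.

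\begin{corollary}\label{cor:minimax}
Fix $m$ and $r$, and let the widths be as in Definition \ref{def:haar}. If $d\to\infty$ and $\min_\ell k_\ell\to\infty$, then
\[
\mathcal E=1-\prod_{\ell=2}^m\Big(1+\frac d{k_\ell}-\frac d{n_\ell}\Big)^{-1}+o(1).
\]
\end{corollary}

For a bottleneck stack whose narrow layers are kept whole, this is \eqref{eq:stack}. The limiting error is at most $\xi\in(0,1)$ exactly when
\[
r\ge\frac{1-p}{p}\cdot\frac1{(1-\xi)^{-1/b}-1}.
\]
As $\xi\to0$, the right side is asymptotic to $(1-p)b/(p\xi)$.

\section{Structured Pruning Followed by Repair}\label{sec:repair}

\subsection{Problem Formulation}

We now allow arbitrary computation between the trained matrices.

\begin{definition}[Scheme]
A scheme $\Psi$ consists of sets $S_\ell\subset[n_\ell]$ with $|S_\ell|\le k_\ell$ for $2\le\ell\le m$, and measurable maps $f_1,\dots,f_{m+1}$. The map $f_\ell$ takes values in $\R^{n_\ell}$, and these are supported on $S_\ell$ when $2\le\ell\le m$. Given weights $W_1,\dots,W_m$ and an input $x$, the scheme computes
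\[
h_1=f_1(x),\qquad y_{\ell}=W_{\ell-1}h_{\ell-1},\qquad h_\ell=f_\ell(x,y_2,\dots,y_\ell)\quad(2\le\ell\le m+1),
\]
and returns $\Psi(x)=h_{m+1}$.
\end{definition}

Each $f_\ell$ sees the whole past, including the preactivations of deleted neurons. Schemes can therefore implement gates, biases, new activations, normalization, skip connections and additive weight corrections. A method that stores $B$ bits selects from a fixed family of at most $2^B$ schemes. The selection can use the weights, the data and unlimited computation.

\begin{problem}
How large must a family of schemes be to guarantee an error below $1-\Lambda^{-1}$ by a fixed margin?
\end{problem}

\subsection{Main Results}

\begin{proposition}\label{prop:repair}
There is a universal constant $c>0$ with the following property. Let $\varepsilon\in(0,1)$, $\beta=c\,\varepsilon^3/(m^4r^3)$ and $d\ge1/\beta$. Let $\mathcal F$ be a fixed family of at most $e^{\beta d^2}$ schemes. With probability at least $1-e^{-\beta d^2}$ over the Haar network, every $\Psi\in\mathcal F$ satisfies
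\begin{equation}\label{eq:repair}
\min_{t\in\R}\|t\,\Psi(x)-\Phi(x)\|^2\ge1-\Lambda^{-1}-\varepsilon
\end{equation}
for all unit vectors $x$ outside a set of $\sigma$-measure at most $e^{-\beta d}$.
\end{proposition}

For fixed $m$ and $r$, this includes adapters of rank $o(d/\log d)$ and corrections to $o(d^2/\log d)$ weights, with $O(\log d)$ bits per parameter. The order $d^2$ is optimal, since that many bits describe $U_{m+1}$ to any fixed accuracy. The dense network need not be linear.

\begin{corollary}\label{cor:nonlinear}
Let $\Phi^\varphi$ have the weights of the Haar network and an entrywise $1$-Lipschitz activation with $|\varphi(t)-t|\le t^2$. Examples are $\tanh t$ and ${\rm ReLU}(t+1)-1$. On the event of Proposition \ref{prop:repair}, every $\Psi\in\mathcal F$ satisfies
\[
\E_{x\sim\sigma}\|\Psi(x)-\Phi^\varphi(x)\|^2\ge1-\Lambda^{-1}-\varepsilon-e^{-\beta d}-4m/\sqrt d.
\]
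\end{corollary}

\begin{remark}
The lower bounds concern $d$-dimensional outputs, with $d$ large relative to the depth. We do not determine the minimax error for scalar outputs, or for ReLU networks without biases. The entrywise bound assumed in \cite{EGM} is not part of Assumption \ref{as}. A Haar bottleneck stack meets it up to a factor $O(\sqrt{\log(mrd)})$, as Gaussian weights do.
\end{remark}

\section{Unstructured Compression}\label{sec:unstructured}

\subsection{Problem Formulation}

Unstructured compression makes a separate choice for each weight, so Proposition \ref{prop:repair} does not restrict it. For $\ell$ in a set $\mathcal W\subset[m]$, write
\[
W_\ell=A_\ell+\Theta_\ell\odot B_\ell,\qquad \Theta_\ell\in[0,1]^{n_{\ell+1}\times n_\ell}.
\]
We compress by rounding the entries of $\Theta_\ell$ to $\{0,1\}$. For pruning, take $A_\ell=0$, $B_\ell=W_\ell/p$ and all entries of $\Theta_\ell$ equal to $p$. For quantization, let $A_\ell$ and $A_\ell+B_\ell$ contain the grid points on either side of each weight.

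\subsection{Main Results}

\begin{proposition}\label{prop:unstructured}
Suppose that Assumption \ref{as} holds for some $d$, and that
\[
\max_{\ell\in\mathcal W}\max_j\sum_i[\Theta_\ell]_{ij}\big(1-[\Theta_\ell]_{ij}\big)[B_\ell]_{ij}^2\le\delta\le\frac14.
\]
For every distribution $\mathcal R$ on the unit ball, there are matrices $\hat\Theta_\ell$ with entries in $[0,1]$ and the following properties. Each row has the same sum as in $\Theta_\ell$ and has at most $2n_{\ell+1}+2$ entries outside $\{0,1\}$. The network $\hat\Phi$ with weights $A_\ell+\hat\Theta_\ell\odot B_\ell$ for $\ell\in\mathcal W$ satisfies
\[
\E_{x\sim\mathcal R}\|\hat\Phi(x)-\Phi(x)\|^2\le4\delta.
\]
\end{proposition}

In a Haar bottleneck stack, the columns of the wide layers have squared norms $1/r+o(1)$ with high probability. Suppose that $\delta_0=(1-p)/(pr)<1/4$. These layers can then be pruned entrywise to density $p+2/r+o(1)$ with error $4\delta_0+o(1)$, for any fixed number of blocks. At any fixed density below one, the limiting error of the best gates tends to $1$ as the number of blocks grows.

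\section{Preliminary Results}\label{sec:prelim}

We use three published facts.
\begin{itemize}
\item[(F1)] If $z$ is uniform on the unit sphere of $\R^n$ and $f$ is $2$-Lipschitz, then $\Pr(|f(z)-\E f(z)|>t)\le2e^{-c'nt^2}$ for a universal $c'>0$ \cite[Chapter 5]{Vershynin}.
\item[(F2)] For $n\ge2q+1$, a $q\times q$ Haar corner of order $n$ has density
\[
\pi^{-q^2/2}\prod_{i=1}^q\frac{\Gamma((n-i+1)/2)}{\Gamma((n-q-i+1)/2)}\,\det(I-A^\top A)^{(n-2q-1)/2}
\]
on $\{\|A\|<1\}$ \cite[Chapter 7]{Eaton}. In particular, the density is at most $n^{q^2/2}$.
\item[(F3)] Any $M$ real polynomials of degree at most $\Delta$ in $v$ variables, with $M\ge v\ge2$, realize at most $(50\Delta M/v)^v$ sign patterns in $\{-,0,+\}^M$ \cite[Theorem 6.2.1]{Matousek}.
\end{itemize}

The first lemma is the conditioning principle familiar from approximate message passing \cite{Bolthausen,RSF}.

\begin{lemma}\label{lem:cond}
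Let $U:\mathcal A\to\mathcal B$ be a Haar isometry between Euclidean spaces.
\begin{enumerate}
\item For a fixed unit vector $a\in\mathcal A$, the vector $g=Ua$ is uniform on the sphere of $\mathcal B$. Given $g$, the restriction of $U$ to $a^\perp$ is a Haar isometry into $g^\perp$.
\item For a fixed unit vector $b\in\mathcal B$, the vector $w=U^\top b$ is distributed as the first $\dim\mathcal A$ coordinates of a uniform unit vector in dimension $\dim\mathcal B$. Given $(w,Uw)$, the restriction of $U$ to $w^\perp$ is a Haar isometry into $\{b,Uw\}^\perp$.
\end{enumerate}
\end{lemma}
\begin{proof}
Realize $U$ as the first columns of a Haar orthogonal matrix. This gives the first item and the law of $w$.

The map $U$ sends $w^\perp$ into $\{b,Uw\}^\perp$. If $O$ is orthogonal and fixes $b$, then $U\mapsto OU$ preserves the law of $U$ and sends $(w,Uw)$ to $(w,OUw)$. The conditional law is therefore almost surely invariant under the orthogonal maps that fix both $b$ and $Uw$. These act transitively on the isometries from $w^\perp$ into $\{b,Uw\}^\perp$.
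\end{proof}

The next lemma puts no bound on the coefficients or the parameters of the family.

\begin{lemma}\label{lem:trans}
Fix $C\ge1$ and let $d$ be sufficiently large in terms of $C$. Let $d\le a\le n\le Cd$ and $d^{2/3}\le j\le Cd^{2/3}$. Let $B(\theta)\in\R^{a\times d}$ have polynomial entries of degree at most $Cd$ in at most $Cd$ real variables. If $G$ is a $4j\times a$ Haar corner of order $n$, then with probability at least $1-e^{-j^2}$,
\[
s_j(GB(\theta))\ge d^{-5}s_{4j}(B(\theta))\qquad\text{for all }\theta.
\]
\end{lemma}
\begin{proof}
Put $\tau=d^{-3}$. First fix a projection $P=YY^\top$ of rank $4j$, where $Y$ is an isometry. The matrix $GY$ is a $4j\times4j$ Haar corner.

If $s_j(GY)\le\tau$, then $GY$ is within operator distance $\tau$ of a product $XZ^\top$ with $X,Z\in[-1,1]^{4j\times j}$. Round the $8j^2$ entries of $X$ and $Z$ toward zero to multiples of $\tau/j$. Each entry of $GY$ is within $3\tau$ of the corresponding entry of the rounded product. By (F2),
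\begin{equation}\label{eq:smallball}
\Pr(s_j(GP)\le\tau)\le(3j/\tau)^{8j^2}(6\tau)^{16j^2}n^{8j^2}=(108jn\tau)^{8j^2}\le e^{-2j^2}.
\end{equation}

For $I\subset[d]$ with $|I|=4j$, let $B_I$ consist of the columns of $B$ indexed by $I$. Where $B_I$ has full column rank, the projection onto its range is $P_I=B_I(B_I^\top B_I)^{-1}B_I^\top$. Its entries are ratios of polynomials of degree $d^{O(1)}$, with a positive denominator.

Compare every entry with every multiple of $\tau/(2a)$ in $[-1,1]$. By (F3), these comparisons have $d^{O(d)}$ possible outcomes. Two projections with the same outcome are within operator distance $\tau/2$. Taking all $I$ into account, the projections $P_I(\theta)$ thus have a $\tau/2$-net of size $d^{O(d)}\le e^{j^2}$, consisting of projections of rank $4j$. By \eqref{eq:smallball} and $\|G\|\le1$, with probability at least $1-e^{-j^2}$ we have $s_j(GP_I(\theta))\ge\tau/2$ whenever $P_I(\theta)$ is defined.

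Finally fix $\theta$ with $s_{4j}(B)>0$. Let the rows of $V\in\R^{4j\times d}$ be the leading right singular vectors of $B$, and choose $I$ to maximize $|\det V_I|$. By Cramer's rule, the entries of $V_I^{-1}V$ have modulus at most one. Hence $\|V_I^{-1}\|=\|V_I^{-1}V\|\le d$. Since $B^\top B\succeq s_{4j}(B)^2V^\top V$, we get $s_{4j}(B_I)\ge s_{4j}(B)/d$. Therefore
\[
s_j(GB)\ge s_j(GB_I)\ge s_j(GP_I)\,s_{4j}(B_I)\ge\frac{\tau}{2d}\,s_{4j}(B).\qedhere
\]
\end{proof}

The last lemma is a simple form of Bansal's sub-isotropic rounding \cite{Bansal}.

\begin{lemma}\label{lem:round}
Let $t\in[0,1]^n$, let $V\subset\R^n$ be a subspace of codimension at most $q$, and let $\Sigma\succeq0$. There is a finitely supported random vector $\hat t\in[0,1]^n\cap(t+V)$, with at most $2q$ coordinates outside $\{0,1\}$, such that $\E\hat t=t$ and
\[
\E(\hat t-t)^\top\Sigma(\hat t-t)\le2\sum_j\Sigma_{jj}t_j(1-t_j).
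\]
\end{lemma}
\begin{proof}
Suppose that the current vector has $f>2q$ fractional coordinates. On these coordinates, the form $\Sigma-2\,{\rm diag}\,\Sigma$ has at most $f/2$ positive eigenvalues. Indeed, after rescaling the nonzero diagonal entries of $\Sigma$ to one, its trace is at most $f$.

The vectors of $V$ supported on these coordinates form a space of dimension greater than $f/2$. It therefore contains some $g\ne0$ with $g^\top\Sigma g\le2\sum_j\Sigma_{jj}g_j^2$. Move to one of the two points where the line in direction $g$ leaves the cube, with probabilities that preserve the mean. This fixes another coordinate, so the process ends within $n$ steps. By orthogonality of martingale increments, the left side of the claim is at most $2\sum_j\Sigma_{jj}{\rm Var}(\hat t_j)$, and ${\rm Var}(\hat t_j)\le t_j(1-t_j)$.
\end{proof}

\section{Proofs for Structured Pruning Followed by Repair}\label{sec:proofrepair}

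For a unit vector $u$, put $\chi_u(v)=\langle u,v\rangle^2/\|v\|^2$, with $\chi_u(0)=0$.

\subsection{Single Layer}

\begin{proposition}\label{prop:one}
Let $d\le n\le rd$ and $1/d\le\eta\le1/(6r)$. Fix subspaces $E\subset\R^d$ and $F\subset\R^n$ of dimension at most $\eta d$, unit vectors $a,u\in E^\perp$, and $S\subset[n]$ with $|S|\le k$, where $1\le k\le n$. Let $U:E^\perp\to F^\perp$ be a Haar isometry. Let $h\in\R^n$ be a measurable function of $Ua$ that is supported on $S$. Then, with probability at least $1-6e^{-c_0\eta^2d}$,
\[
\chi_u(U^\top P_{F^\perp}h)\le\frac{\chi_u(a)}{1+d/k-d/n}+12r\eta,
\]
where $c_0\in(0,1)$ is universal.
\end{proposition}
\begin{proof}
Put $p=k/n$, $\rho=d/n$, $g=Ua$ and $\bar h=P_{F^\perp}h$. The conclusion is trivial when $\bar h=0$. Otherwise normalize $\|\bar h\|=1$ and write
\[
\bar h=\alpha g+\sqrt{1-\alpha^2}\,b,
\]
where $b\in F^\perp\cap g^\perp$ is a unit vector determined by $g$. With $w=U^\top b$, we have
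\[
U^\top\bar h=\alpha a+\sqrt{1-\alpha^2}\,w,\qquad w\perp a.
\]

The vector $\bar h$ lies in the fixed subspace $L=P_{F^\perp}(\R^S)$, of dimension at most $k$. Hence $\alpha^2\le\|P_Lg\|^2$, and
\[
\E\|P_Lg\|^2\le\frac k{(1-\eta)n}\le p+2\eta.
\]
Given $g$, apply the second item of Lemma \ref{lem:cond} to the restriction of $U$ to $a^\perp$. The vector $w$ is a projection of a uniform unit vector. It has mean zero, and
\[
\E[\|w\|^2\mid g]=\frac{\dim E^\perp-1}{\dim F^\perp-1}\ge\frac{(1-\eta)d-1}n\ge\rho-2\eta.
\]
All the spheres involved lie in spaces of dimension at least $d/2$. By (F1), with the stated probability,
\[
\alpha^2\le p+3\eta,\qquad \|w\|^2\ge\rho-3\eta\ge\frac1{2r},\qquad |\langle w,u\rangle|\le\eta.
\]

Define $\gamma(t,s)=t/(t+(1-t)s)$. On this event,
\[
\sqrt{\chi_u(U^\top\bar h)}\le\sqrt{\gamma(\alpha^2,\rho-3\eta)\,\chi_u(a)}+\eta\sqrt{2r}.
\]
For $t\in[0,1]$ and $s\in[1/(2r),1]$, we have $0\le\partial_t\gamma\le1/s\le2r$ and $|\partial_s\gamma|\le1/(4s)\le r/2$. Thus $\gamma(\alpha^2,\rho-3\eta)\le\gamma(p,\rho)+8r\eta$. Squaring adds at most $2\eta\sqrt{2r}+2r\eta^2\le4r\eta$. Since $\gamma(p,\rho)=(1+d/k-d/n)^{-1}$, the claim follows.
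\end{proof}

\subsection{Multilayer Perceptron}

We bound a high moment of the fraction of inputs on which a scheme succeeds. The same device removes advice in non-uniform security proofs \cite{CGLQ}.

\begin{proof}[Proof of Proposition \ref{prop:repair}]
Set
\[
\eta=\frac{\varepsilon}{14mr},\qquad \zeta=\frac{c_0\eta^2}4,\qquad N=\Big\lceil\frac{\eta d}{m+3}\Big\rceil.
\]
Choose the universal constant $c$ so that $2\beta\le\zeta\eta/(m+3)$. Then $d\ge1/\beta$ implies $\eta d\ge1$ and $8m\le e^{2\zeta d}$.

Fix a scheme. Call an input \emph{successful} if \eqref{eq:repair} fails, and let $q$ be the $\sigma$-measure of the successful inputs. For each run of the scheme, put $v_\ell=U_\ell^\top h_\ell\in\R^d$. Then
\[
y_\ell=U_\ell v_{\ell-1},\qquad \|t\,\Psi(x)-\Phi(x)\|=\|tv_{m+1}-x\|.
\]

\emph{The history.} Run the scheme on $N$ independent inputs from $\sigma$, using the same network throughout. After each run, reveal all computed vectors, together with the images of $x,v_1,\dots,v_{m+1}$ under every $U_\ell$.

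Before a given run, let $E$ be the span of all earlier inputs and all earlier vectors $v_1,\dots,v_{m+1}$. Let $F_\ell$ be the span of $U_\ell E$ and the earlier vectors $h_\ell$. These spaces have dimension at most $(m+3)(N-1)\le\eta d$, and $U_\ell|_E$ is known.

Conditionally on this history, the restrictions
\[
\bar U_\ell=U_\ell|_{E^\perp}:E^\perp\to F_\ell^\perp,\qquad 2\le\ell\le m+1,
\]
are independent Haar isometries. To see this, reveal the history one product at a time, always revealing $U_\ell U_\ell^\top h$ together with $U_\ell^\top h$. Each product involves one matrix and a vector determined by earlier observations. After subtracting its known part, it is one of the two observations in Lemma \ref{lem:cond}, applied to the part of that matrix not yet revealed.

\emph{One run.} Use a bar for the projection of a vector onto $E^\perp$. By (F1), after decreasing $c_0$ if necessary, $\|\bar x\|^2\ge1-2\eta$ except with probability $2e^{-c_0\eta^2d}$. On this event put $u=\bar x/\|\bar x\|$.

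At layer $\ell$, condition also on $x$ and $U_2,\dots,U_{\ell-1}$. Let $a=\bar v_{\ell-1}/\|\bar v_{\ell-1}\|$. If $\bar v_{\ell-1}=0$, let $a$ be a unit vector of $E^\perp$ orthogonal to $u$. In both cases $\chi_u(a)=\chi_u(\bar v_{\ell-1})$, and
\[
y_\ell=U_\ell P_Ev_{\ell-1}+\|\bar v_{\ell-1}\|\,\bar U_\ell a,\qquad \bar v_\ell=\bar U_\ell^\top P_{F_\ell^\perp}h_\ell.
\]
In particular, $h_\ell$ is a function of $\bar U_\ell a$. Proposition \ref{prop:one} gives
\[
\chi_u(\bar v_\ell)\le\frac{\chi_u(\bar v_{\ell-1})}{1+\delta_\ell}+12r\eta,
\]
except with probability $6e^{-c_0\eta^2d}$. For $\ell=m+1$ we use $k=n=d$ and $\delta_{m+1}=0$.

If no exception occurs, then $\chi_u(\bar v_{m+1})\le\Lambda^{-1}+12mr\eta$. Consequently
\[
\min_t\|tv_{m+1}-x\|^2\ge\|\bar x\|^2\big(1-\chi_u(\bar v_{m+1})\big)\ge1-\Lambda^{-1}-14mr\eta,
\]
and the run is not successful. Given any history, a run therefore succeeds with probability at most $8me^{-4\zeta d}\le e^{-2\zeta d}$.

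\emph{All runs.} The history determines which earlier runs succeeded. The probability that all $N$ runs succeed is $\E q^N$, so $\E q^N\le e^{-2\zeta dN}$. By Markov's inequality,
\[
\Pr(q>e^{-\zeta d})\le e^{-\zeta dN}\le e^{-2\beta d^2}.
\]
A union bound over $\mathcal F$ completes the proof, because $\zeta\ge\beta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:nonlinear}]
The linear network has preactivation $U_\ell x$ in layer $\ell$. All layers are contractions, so
\[
\|\Phi^\varphi(x)-\Phi(x)\|\le\sum_{\ell=2}^{m+1}\|\varphi(U_\ell x)-U_\ell x\|\le\sum_{\ell=2}^{m+1}\|U_\ell x\|_4^2.
\]
The rows $u_j$ of $U_\ell$ satisfy $\|u_j\|\le1$ and $\sum_j\|u_j\|^2=d$. Hence
\[
\E_x\|U_\ell x\|_4^4=\sum_j\frac{3\|u_j\|^4}{d(d+2)}\le\frac3d.
\]
The two networks are thus within $m\sqrt{3/d}$ in $L^2(\sigma)$. The claim follows from \eqref{eq:repair} and the triangle inequality.
\end{proof}

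\section{Proofs for Structured Pruning by Gates}\label{sec:proofgates}

\subsection{Single Layer}

\begin{proposition}\label{prop:sv}
Fix $C\ge1$. Let $d\le n\le Cd$ and $d^{2/3}\le j\le Cd^{2/3}$. Let $B(\theta)\in\R^{d\times d}$ have polynomial entries of degree at most $C$ in at most $Cd$ variables, and let $U\in\R^{n\times d}$ be a Haar isometry. With probability $1-o(1)$, uniformly in the coefficients of $B$,
\[
s_j\big(U^\top DUB(\theta)\big)\ge d^{-10}\,s_{16j}(D)\,s_{20j}(B(\theta))
\]
for all $\theta$ and all real diagonal matrices $D$.
\end{proposition}
\begin{proof}
Let $R(\theta)$ consist of the last $4j$ rows of $B(\theta)$, and let $\Pi(\theta)$ be the projection onto its kernel. Then $s_{16j}(B\Pi)\ge s_{20j}(B)$. Also
\[
\Pi=\lim_{t\to\infty}(I+t^2R^\top R)^{-1}.
\]
The matrix under the limit is a polynomial matrix in $(\theta,t)$ of degree $O(d)$, divided by a positive scalar. The conclusion of Lemma \ref{lem:trans} is preserved by scaling and by limits. The lemma therefore applies to each family of the form $A\Pi$ below, where $A$ is a polynomial matrix.

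For $J\subset[n]$ with $|J|=16j$, let $U_J$ consist of the rows of $U$ indexed by $J$. Apply Lemma \ref{lem:trans} with $4j$ in place of $j$, and take a union bound over at most $n^{16j}$ sets. With probability $1-o(1)$,
\[
s_{4j}(U_JB\Pi)\ge d^{-5}s_{20j}(B)\qquad\text{for all }J\text{ and }\theta.
\]
Choosing for $J$ the entries of $D$ of largest modulus gives
\begin{equation}\label{eq:half}
s_{4j}(DUB\Pi)\ge d^{-5}s_{16j}(D)\,s_{20j}(B).
\end{equation}

It remains to multiply by $U^\top$. Let $U'$ consist of the first $d-4j$ columns of $U$. We may generate $U$ by applying Gram--Schmidt to $[U',Z]$, where $Z\in\R^{n\times4j}$ is a Haar isometry independent of $U'$. The range of $Z$ lies in that of $U$, so $\|U^\top h\|\ge\|Z^\top h\|$ for all $h$.

The last $4j$ rows of $B\Pi$ vanish. Thus the family $DUB\Pi$, with parameters $(\theta,D)$, depends on $U$ only through $U'$. Condition on $U'$ and apply Lemma \ref{lem:trans} with $G=Z^\top$. With probability $1-o(1)$, for all $\theta$ and $D$,
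\[
s_j(U^\top DUB)\ge s_j(Z^\top DUB\Pi)\ge d^{-5}s_{4j}(DUB\Pi).
\]
Combine this with \eqref{eq:half}.
\end{proof}

\subsection{Multilayer Perceptron}

\begin{proof}[Proof of Proposition \ref{prop:real}]
The gated network is the linear map
\[
T=W_mD_m\cdots W_2D_2W_1=U_{m+1}(U_m^\top D_mU_m)\cdots(U_2^\top D_2U_2).
\]
Apply Proposition \ref{prop:sv} for $\ell=2,\dots,m$, conditionally on the earlier isometries. At step $\ell$, take $j=20^{m-\ell}\lceil d^{2/3}\rceil$, and let $B$ be the product of the earlier factors, viewed as a polynomial in their gates. Put $J=20^m\lceil d^{2/3}\rceil$. With probability $1-o(1)$, all real gates satisfy
\begin{equation}\label{eq:cond}
\lambda:=\prod_{\ell=2}^m s_J(D_\ell)\le d^{10m}\|T\|.
\end{equation}

The claim is trivial if $T=0$. Otherwise rescale one gate matrix so that $\|T\|=1$. Set the $J$ entries of largest modulus in $D_\ell$ to zero. The result can be written as $s_J(D_\ell)D_\ell'$, where $\|D_\ell'\|\le1$ and the support of $D'_\ell$ lies in that of $D_\ell$. Each such change alters the product by a matrix of rank at most $J$. Therefore
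\[
T=\lambda\,W_mD_m'\cdots W_2D_2'W_1+XZ^\top,\qquad X,Z\in\R^{d\times mJ}.
\]
By \eqref{eq:cond}, we can take $\|X\|\le2d^{10m}$ and $\|Z\|\le1$.

Round $\lambda$ and the entries of $D_\ell'$, $X$ and $Z$ toward zero to multiples of $d^{-20m-10}$. For large $d$, the resulting map $\tilde T$ satisfies $\|\tilde T-T\|\le d^{-2}$. It is computed by the scheme
\[
h_1=x,\qquad h_\ell=D_\ell'y_\ell\quad(2\le\ell\le m),\qquad h_{m+1}=\lambda y_{m+1}+XZ^\top x,
\]
with the rounded parameters. All schemes of this form lie in a fixed family of size $\exp(O(d^{5/3}\log d))$, which does not depend on the network. For large $d$, Proposition \ref{prop:repair} applies to this family with $\varepsilon/2$ in place of $\varepsilon$.

Finally, $\|Tx\|\ge|\langle x,v\rangle|$ for a leading right singular vector $v$ of $T$. Thus $\|Tx\|\ge1/d$ outside a set of measure $O(d^{-1/2})$. Off this set, the angle between $Tx$ and $\tilde Tx$ is $O(1/d)$. The quantity $\min_t\|tz-\Phi(x)\|^2$ is the squared sine of the angle between $z$ and $\Phi(x)$. Its averages for $z=Tx$ and $z=\tilde Tx$ therefore differ by $o(1)$, uniformly in the gates.
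\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
If $\delta_\ell=0$, the budget is $n_\ell$ and holds trivially. Otherwise $a\mapsto a/(a+\delta_\ell)$ is increasing and concave, so
\[
\sum_j\pi_{\ell j}\le\frac d{d/n_\ell+\delta_\ell}=k_\ell.
\]

Let $D_\ell$ denote the gates before the shrinkage step. They satisfy $\E W_\ell D_\ell=W_\ell$, and for every fixed $z$,
\[
\E\|W_\ell(D_\ell-I)z\|^2=\sum_{j:\,a_{\ell j}>0}(\pi_{\ell j}^{-1}-1)a_{\ell j}z_j^2\le\delta_\ell\|z\|^2.
\]
Let $z_\ell$ be the input of $W_\ell$ in the dense network, with $z_{m+1}=\Phi(x)$. The pruned network computes $\hat z_2=z_2/\Lambda$ and $\hat z_{\ell+1}=\varphi_\ell(W_\ell D_\ell\hat z_\ell)$. Independence and the Lipschitz property give
\begin{align*}
\E\|\hat z_{\ell+1}\|^2&\le(1+\delta_\ell)\,\E\|\hat z_\ell\|^2,\\
\E\|\hat z_{\ell+1}-z_{\ell+1}\|^2&\le\E\|\hat z_\ell-z_\ell\|^2+\delta_\ell\,\E\|\hat z_\ell\|^2.
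\end{align*}
Since $\sum_{\ell=2}^m\delta_\ell\prod_{2\le i<\ell}(1+\delta_i)=\Lambda-1$, the final error is at most
\[
\Big((1-\Lambda^{-1})^2+\frac{\Lambda-1}{\Lambda^2}\Big)\|z_2\|^2\le(1-\Lambda^{-1})\|x\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:minimax}]
The lower bound is Proposition \ref{prop:real}. For the upper bound, run the algorithm with $k_\ell'=k_\ell-k_\ell^{2/3}$, and let $\Lambda'$ be the corresponding product \eqref{eq:Lambda}. Since $n_\ell\ge d$, we have $1\le\Lambda'/\Lambda\le\prod_\ell k_\ell/k_\ell'\to1$.

By Chebyshev's inequality, all the budgets $k_\ell$ are met with probability at least $1-\sum_\ell k_\ell^{-1/3}$. Conditionally on this event, the expected error on $\mathcal R$ is at most
\[
\frac{1-1/\Lambda'}{1-\sum_\ell k_\ell^{-1/3}}=1-\Lambda^{-1}+o(1).
\]
Some realization that meets the budgets does at least as well.
\end{proof}

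\section{Proof for Unstructured Compression}\label{sec:proofunstructured}

\begin{proof}[Proof of Proposition \ref{prop:unstructured}]
Process the layers in order. Let $z_\ell$ and $\hat z_\ell$ be the inputs of layer $\ell$ in the dense and compressed networks. For $\ell\in\mathcal W$, condition on the earlier roundings. Let $P$ be the projection onto the row space of $W_\ell$, and put
\[
\Sigma=\E_x\big[(I-P)\hat z_\ell\hat z_\ell^\top(I-P)\big].
\]
Let $b_i$ be row $i$ of $B_\ell$, viewed as a column. Round row $i$ of $\Theta_\ell$ by Lemma \ref{lem:round}, using the matrix ${\rm diag}(b_i)\,\Sigma\,{\rm diag}(b_i)$ and the subspace
\[
V=\Big\{g:\ \sum_jg_j=0,\ \ P(g\odot b_i)=0\Big\}.
\]
This subspace has codimension at most $n_{\ell+1}+1$, which gives the stated properties of the rows.

The new matrix satisfies $\E\hat W_\ell=W_\ell$ and $(\hat W_\ell-W_\ell)P=0$. Summing the bound of Lemma \ref{lem:round} over the rows shows that the conditional mean of $\|(\hat W_\ell-W_\ell)\hat z_\ell\|^2$ is at most $2\delta\,{\rm tr}\,\Sigma$. Since $W_\ell^\top W_\ell\preceq P$,
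\[
\E\|(\hat W_\ell-W_\ell)\hat z_\ell\|^2\le2\delta\Delta_\ell,\qquad \Delta_\ell=\E\big(\|\hat z_\ell\|^2-\|W_\ell\hat z_\ell\|^2\big)\ge0.
\]
The same bound holds trivially for $\ell\notin\mathcal W$. Following \cite{Shamir}, we track the norm and the error together:
\begin{align*}
\E\|\hat z_{\ell+1}\|^2&\le\E\|\hat z_\ell\|^2-(1-2\delta)\Delta_\ell,\\
\E\|\hat z_{\ell+1}-z_{\ell+1}\|^2&\le\E\|\hat z_\ell-z_\ell\|^2+2\delta\Delta_\ell.
\end{align*}
The first inequality gives $\sum_\ell\Delta_\ell\le2$. The second then bounds the expected final error by $4\delta$, and some realization does at least as well.
\end{proof}

\end{document}
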